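# A FORWARD-BACKWARD METHOD WITH A NONEXPANSIVE VISCOSITY TERM IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH SPACES: CONVERGENCE CONDITIONS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly convex and uniformly smooth Banach space, let $A$ be $m$-accretive, let $I-\gamma B$ be nonexpansive for some $\gamma>0$, and let $Q$ be the sunny nonexpansive retraction onto $(A+B)^{-1}(0)\neq\emptyset$. We study forward-backward splitting with a nonexpansive viscosity mapping $T$ whose weights $\alpha_n$ tend to zero and are not summable. Luo's weak convergence theorem assumes that $T$ fixes a zero of $A+B$. We assume only that $QT$ has a fixed point, which we show is necessary for bounded iterates. We prove weak convergence to such a point under a problem-dependent summability condition that can always be met and is void in Luo's case. For metrically subregular $A+B$ it suffices that $\sum\rho_E(\alpha_n)<\infty$, where $\rho_E$ is the modulus of smoothness, and this is sharp in $L^p$, $1<p<\infty$. A strong convergence theorem is proved under a compactness assumption.

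*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* Accretive operator, forward-backward splitting, hierarchical fixed point problem, sunny nonexpansive retraction.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Given accretive operators $A:E\to2^E$ and $B:E\to E$, we are interested in the set $Z$ of solutions of
$$0\in Ax+Bx. \tag{1.1}$$

Forward-backward splitting, which goes back to Lions and Mercier [10], iterates $S_r=(I+rA)^{-1}(I-rB)$. López et al. [11] analysed it for accretive operators. Cholamjiak [7] studied a relaxed Halpern version, Shehu and Cai [19] a viscosity version with a contraction, and Qin and Yao [16] a Mann-like version involving a nonexpansive mapping. Luo [12, Theorem 3.1] considered
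$$x_{n+1}=\alpha_nTx_n+(1-\alpha_n)S_{r_n}x_n,\qquad \alpha_n\to0,\quad \sum\alpha_n=\infty, \tag{1.2}$$
with $T$ nonexpansive. That theorem asserts weak convergence provided that $Z\cap\mathrm{Fix}(T)\ne\emptyset$.

This hypothesis is restrictive. It excludes a constant $T$ with value outside $Z$. It also excludes the translations $Tx=x+b$, $b\ne0$, used in the experiments of [12]. Without it, the natural target of (1.2) is the hierarchical problem
$$\text{find } p\in Z\text{ such that }\langle Tp-p,J(z-p)\rangle\le0\quad\text{for all }z\in Z. \tag{1.3}$$
We denote its solution set by $\Omega$.

In Hilbert spaces, (1.3) was studied by Moudafi and Maingé [14]. Moudafi [13] identified the weak limit of a related iteration under the a priori assumption that $\|x_{n+1}-x_n\|$ is negligible compared with the weight of $T$. Attouch and Czarnecki [1] introduced a summability condition that ties the parameters to the geometry of the constraint, and our conditions are modelled on this idea. The resulting penalty schemes [2, 3, 15] converge ergodically for general monotone operators, and their iterates converge in strongly monotone or potential cases. For quadratic penalties the condition corresponds to $\sum\alpha_n^2<\infty$. Finite-dimensional results on the distance to the solution set are due to Cabot [6] and to Yamada and Ogura [21].

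In a Hilbert space the functional $x\mapsto\langle v,J(x-p)\rangle$ is affine. In a Banach space it need not be convex or weakly continuous, and this is the main obstacle to identifying weak limits. We know of no earlier weak convergence theorem for (1.2) in this class of spaces that allows a general nonexpansive $T$ with no fixed point in $Z$.

In this paper we prove the following, under the assumptions (H) of Section 2.

- Bounded iterates force $\Omega\neq\emptyset$. Conversely, if $\Omega\ne\emptyset$, there is a function $\omega$ with $\omega(0+)=0$ such that $\sum\alpha_n\omega(\alpha_n)<\infty$ implies weak convergence to a point of $\Omega$. No error bound, compactness or weak continuity of $J$ is needed. In Luo's case $\omega=0$.
- If $\Omega\neq\emptyset$ and $A+B$ satisfies a local error bound, explicit conditions suffice. For metrically subregular problems in $L^p$, the exact condition is $\sum\alpha_n^{\min\{p,2\}}<\infty$.
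- If $\Omega$ is nonempty and bounded and a compactness condition holds, then $\operatorname{dist}(x_n,\Omega)\to0$ with no summability condition. This contains [12, Theorem 3.2].

The main new tools are Lemmas 2.7 and 2.8. They show that, when $p$ solves (1.3) and $v=Tp-p$, the zero level of the above functional in $Z$ is convex and is stable under weak limits of approximate solutions.

Section 2 contains the lemmas and Section 3 the convergence theorems. The examples in Section 4 show that a summability condition cannot be avoided.

## 2. Preliminaries

The moduli of convexity and smoothness of $E$ are
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\},$$
$$\rho_E(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\}.$$
Our assumptions on $E$ mean that $\delta_E(t)>0$ for $t\in(0,2]$ and that $h(t):=\rho_E(t)/t\to0$ as $t\to0$. We put $h(0)=0$. The function $\rho_E$ is convex, and $\delta_E$ and $h$ are nondecreasing. The mapping $J$ is single-valued, homogeneous and uniformly continuous on bounded sets. We use the standard inequalities
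$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle \tag{2.1}$$
and, for $\|x\|,\|y\|\le D$ and $\theta\in[0,1]$,
$$\|\theta x+(1-\theta)y\|\le D\big(1-2\min\{\theta,1-\theta\}\,\delta_E(\|x-y\|/D)\big). \tag{2.2}$$
The fixed point set of a nonexpansive mapping of $E$ is closed and convex.

An operator $A$ is *accretive* if $\langle u-w,J(x-y)\rangle\ge0$ for $u\in Ax$ and $w\in Ay$. It is *$m$-accretive* if, in addition, $I+rA$ is onto for every $r>0$. Its resolvents $J_r^A=(I+rA)^{-1}$ are then nonexpansive.

**Lemma 2.1** ([9, Section 1.e], [20]). *There is $K>0$ such that $\rho_E(\lambda t)\le K\lambda^2\rho_E(t)$ for $\lambda\ge1$ and $t\geq0$, and $\|Jx-Jy\|\le Kh(\|x-y\|)$ for $\|x\|,\|y\|\le1$.*

The second estimate follows from the first and the Xu–Roach bound $\|Jx-Jy\|\le K'm\,h(\|x-y\|/m)$, where $m=\max\{\|x\|,\|y\|\}$.

**Lemma 2.2** ([4]). *If $W:E\to E$ is nonexpansive, $u_k\rightharpoonup y$ and $u_k-Wu_k\to0$, then $Wy=y$.*

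**Lemma 2.3** ([5]). *For every bounded closed convex $C\subset E$ there is a continuous strictly increasing $\psi$ with $\psi(0)=0$ such that, for all nonexpansive $W:C\to E$, $x,y\in C$ and $t\in[0,1]$,*
$$\psi(\|tWx+(1-t)Wy-W(tx+(1-t)y)\|)\le\|x-y\|-\|Wx-Wy\|.$$

**Lemma 2.4** ([18]). *Let $W$ be a nonexpansive self-mapping of a uniformly smooth Banach space, with $C=\mathrm{Fix}(W)\ne\emptyset$. The solution of $z_t=tu+(1-t)Wz_t$ converges strongly to a point $Q_Cu$ as $t\to0$, and $Q_C$ is the sunny nonexpansive retraction onto $C$. For $p\in C$,*
$$p=Q_Cu\iff\langle u-p,J(z-p)\rangle\le0\ \text{ for all }z\in C. \tag{2.3}$$

We also need a well-known consequence: if $\{u_k\}$ is bounded and $u_k-Wu_k\to0$, then
$$\limsup_k\langle u-Q_Cu,J(u_k-Q_Cu)\rangle\le0. \tag{2.4}$$
Indeed, $I-W$ is accretive and $(I-W)z_t=\frac t{1-t}(u-z_t)$. Hence $\limsup_k\langle u-z_t,J(u_k-z_t)\rangle\le0$, and we let $t\to0$.

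The next lemma adapts an argument of Reich [17].

**Lemma 2.5.** *Let $W_k:E\to E$ be nonexpansive, with $W_ky\to y$ and $W_kp\to p$. If $u_k\rightharpoonup y$, $W_ku_k\rightharpoonup p$ and $\|u_k-p\|-\|W_ku_k-p\|\to0$, then $y=p$.*

*Proof.* We may take $p=0$. For $t\in(0,1)$, Lemma 2.3 gives $W_k(tu_k)-tW_ku_k\to0$. Hence $W_ky-W_k(tu_k)\rightharpoonup y$, and so $\|y\|\le\liminf_k\|y-tu_k\|$. By (2.1), $\limsup_k\langle u_k,J(y-tu_k)\rangle\le0$. Letting $t\to0$ gives $\|y\|^2\le0$. □

From now on we make the following assumptions.

**(H)** *$E$ is uniformly convex and uniformly smooth, $A$ is $m$-accretive, $B:E\to E$ is such that $I-\gamma B$ is nonexpansive for some $\gamma>0$, $Z=(A+B)^{-1}(0)\ne\emptyset$, and $T:E\to E$ is nonexpansive. Constants $0<a\le b<\gamma$ and $0<\delta_*<1$ are fixed.*

Put
$$S_r=J_r^A(I-rB),\qquad \mathcal V=\{(1-\theta)I+\theta S_r:\ \delta_*\le\theta\le1,\ a\le r\le b\}.$$
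Every $V\in\mathcal V$ is nonexpansive and has fixed point set $Z$. We write $Q=Q_Z$ and $d(x)=\operatorname{dist}(x,Z)$. By (2.3), $\Omega=\mathrm{Fix}(QT)$. A bounded sequence $\{u_k\}$ with $u_k-S_au_k\to0$ is called an *a.f.p. sequence* (approximate fixed point sequence).

The following estimates are variants of those in [11].

**Lemma 2.6.** *There is $c_0\in(0,1)$ such that, for $V\in\mathcal V$, $z\in Z$ and $x\ne z$,*
$$\|x-S_ax\|\le\frac2{\delta_*}\|x-Vx\|,\qquad \|Vx-z\|\le\|x-z\|\Big(1-c_0\,\delta_E\Big(\frac{\|x-Vx\|}{2\|x-z\|}\Big)\Big). \tag{2.5}$$
*In particular, suppose that $\{u_k\}\subset E$ and $\{z_k\}\subset Z$ are bounded, $V_k\in\mathcal V$, and $\|u_k-z_k\|-\|V_ku_k-z_k\|\to0$. Then $u_k-V_ku_k\to0$ and $\{u_k\}$ is an a.f.p. sequence.*

*Proof.* Let $V=(1-\theta)I+\theta S_r$ and $u=S_rx$. Then $u=J_a^A(u+\frac ar(x-u)-aBx)$, so $\|u-S_ax\|\le\|x-u\|$. This gives the first inequality.

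Put $\xi=x-z$, $\xi'=\xi-r(Bx-Bz)$, $\xi''=u-z$, $D=\|\xi\|$ and $\mu=\min\{a/\gamma,1-b/\gamma\}\le\frac12$. Applying (2.2) to $\xi$ and $\xi-\gamma(Bx-Bz)$ gives
$$\|\xi'\|\le D\big(1-2\mu\,\delta_E(\|\xi-\xi'\|/D)\big).$$
Accretivity gives $\langle\xi'-\xi'',J\xi''\rangle\ge0$. Therefore $\|\xi''\|\le\|\xi'\|$ and
$$\|\xi''\|\le\tfrac12\|\xi'+\xi''\|\le D\big(1-\delta_E(\|\xi'-\xi''\|/D)\big).$$
One of $\|\xi-\xi'\|$ and $\|\xi'-\xi''\|$ is at least $\frac12\|x-Vx\|$. Since $\|Vx-z\|\le(1-\theta)D+\theta\|\xi''\|$, the second inequality holds with $c_0=2\mu\delta_*$. The last assertion follows from (2.5) and $\|x-Vx\|\le2\|x-z\|$. □

In a Hilbert space the next lemma is immediate: it expresses the paramonotonicity of the normal cone. In a Banach space we derive it from a retraction onto the tangent cone.

**Lemma 2.7.** *Let $X$ be a uniformly convex and uniformly smooth Banach space and $C\neq\emptyset$ the fixed point set of a nonexpansive self-mapping of $X$. If $Q_C(p+v)=p$, then*
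$$\{x\in C:\langle v,J(x-p)\rangle=0\}=\{x\in X:Q_C(x+v)=x\},$$
*and this set is convex.*

*Proof.* The set on the right is the fixed point set of a nonexpansive mapping, so it is convex. If $x$ belongs to it, (2.3) gives both $\langle v,J(p-x)\rangle\le0$ and $\langle v,J(x-p)\rangle\le0$. Thus $x$ belongs to the set on the left.

For the converse, translate so that $p=0$. Let $x\in C\setminus\{0\}$ satisfy $\langle v,Jx\rangle=0$. The sets $kC$, $k\in\mathbb N$, increase, and the closure $G$ of their union is a convex cone. Let $Pu$ be the weak limit of the bounded sequence $\{kQ_C(u/k)\}$ along a fixed free ultrafilter. Then $P$ is nonexpansive, maps $X$ into $G$ and fixes every point of $\bigcup_k kC$. Hence $\mathrm{Fix}(P)=G$, and Lemma 2.4 provides $Q_G$. Since $J$ is homogeneous and continuous, $\langle v,Jz\rangle\le0$ for all $z\in G$. Thus $Q_Gv=0$.

Put $g(t)=Q_G(tx+v)$ and $f=Jx/\|x\|$. Since $2tx\in G$, $f(v)=0$ and the norm is differentiable at $x$,
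$$\|g(t)-2tx\|\le\|tx-v\|=t\|x\|+o(1)\qquad(t\to\infty).$$
So $f(g(t))\ge t\|x\|-o(1)$. As $g$ is $\|x\|$-Lipschitz,
$$f(g(1))\ge f(g(t))-(t-1)\|x\|\ge\|x\|-o(1),$$
and therefore $f(g(1))\ge\|x\|$. On the other hand, $\|g(1)\|\le\|x\|$ because $g(0)=0$. Strict convexity now gives $g(1)=x$. By (2.3), $\langle v,J(z-x)\rangle\le0$ for all $z\in G\supset C$, so $Q_C(x+v)=x$. □

**Lemma 2.8.** *Let $Q(p+v)=p$, and let $\{u_k\}$ be an a.f.p. sequence with $\langle v,J(u_k-p)\rangle\to0$.*

(i) *For every a.f.p. sequence $\{w_k\}$, $\limsup_k\langle v,J(w_k-u_k)\rangle\le0$.*

(ii) *If $u_k\rightharpoonup y$, then $Q(y+v)=y$.*

*Proof.* Call an a.f.p. sequence $\{u_k'\}$ *level* if $\langle v,J(u_k'-p)\rangle\to0$.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $X\supset E$ be the corresponding ultrapower (see [8]). It is uniformly convex and uniformly smooth. Its duality mapping satisfies
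$$\langle[u_k'],J[w_k]\rangle=\lim_{\mathcal U}\langle u_k',Jw_k\rangle,$$
because the right side defines a functional with the two defining properties of $J[w_k]$.

Let $C$ be the fixed point set of the nonexpansive mapping $[w_k]\mapsto[S_aw_k]$. If $[w_k]\in C$, then some subsequence of $\{w_k\}$ is an a.f.p. sequence along which $\langle v,J(w_k-p)\rangle$ tends to its $\mathcal U$-limit. By (2.4), this limit is nonpositive. Hence $Q_C(p+v)=p$, and Lemma 2.7 applies in $X$.

It gives $Q_C([u_k]+v)=[u_k]$, so $\lim_{\mathcal U}\langle v,J(w_k-u_k)\rangle\le0$ for every a.f.p. sequence $\{w_k\}$. Since $\mathcal U$ is arbitrary, (i) follows. In the same way, the convexity assertion of Lemma 2.7 shows that the termwise midpoint of two level sequences is level.

For (ii) we use a minimal radius argument, as in the usual proof of Lemma 2.2. Let $\mathcal G$ be the set of level sequences converging weakly to $y$. It is nonempty and is closed under subsequences and midpoints. Put
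$$R=\inf\{\limsup_k\|w_k-y\|:\{w_k\}\in\mathcal G\}.$$
Suppose that $R>0$, and choose $D\in(R,2R]$ with $D(1-\delta_E(1/4))<R$. There is $\{w_k\}\in\mathcal G$ with $R/2<\|w_k-y\|\le D$ for all $k$. By weak lower semicontinuity of the norm, there are $l_1<l_2<\cdots$ with $\|w_k-w_{l_k}\|\ge R/2\ge D/4$. The sequence $\{\frac12(w_k+w_{l_k})\}$ belongs to $\mathcal G$, and by (2.2) it stays within $D(1-\delta_E(1/4))<R$ of $y$. This is a contradiction.

Thus $R=0$. By continuity, $y\in Z$ and $\langle v,J(y-p)\rangle=0$. Lemma 2.7, applied in $E$, completes the proof. □

**Lemma 2.9.** *Let $p\in\Omega$ and $v=Tp-p$. Suppose that $\{u_k\}$ is an a.f.p. sequence with*
$$\limsup_k\langle u_k-Tu_k,J(u_k-p)\rangle\le0.$$
*Then $Tu_k-u_k\to v$, $\langle v,J(u_k-p)\rangle\to0$, and every weak cluster point of $\{u_k\}$ lies in $\Omega$. In particular,*
$$Tp'-p'=v\quad\text{and}\quad\langle v,J(p'-p)\rangle=0\qquad\text{for all }p'\in\Omega. \tag{2.6}$$

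*Proof.* With $\xi_k=u_k-p$ and $\zeta_k=Tu_k-Tp$, we have
$$\langle u_k-Tu_k,J\xi_k\rangle=\langle\xi_k-\zeta_k,J\xi_k\rangle+\langle-v,J\xi_k\rangle.$$
By (2.2), the first term on the right is at least $2\|\xi_k\|^2\delta_E(\|\xi_k-\zeta_k\|/\|\xi_k\|)$ when $\xi_k\ne0$. By (2.4), the second has nonnegative lower limit. So both terms tend to zero. Since $\|\xi_k-\zeta_k\|\le2\|\xi_k\|$, it follows that $\xi_k-\zeta_k\to0$, that is, $Tu_k-u_k\to v$.

Let $y$ be a weak cluster point. Lemma 2.2, applied to $x\mapsto Tx-v$, gives $Ty=y+v$. Lemma 2.8(ii) then gives $QTy=y$. For (2.6), take $u_k\equiv p'$. □

For $U=\alpha T+(1-\alpha)V$ with $\alpha\in[0,1]$ and $V\in\mathcal V$, inequality (2.1) yields
$$\|Ux-z\|^2\le\|Vx-z\|^2+2\alpha\langle Tx-Vx,J(Ux-z)\rangle\qquad(z\in Z). \tag{2.7}$$
For $p\in\Omega$ we have $Ux-p=\alpha(Tx-Tp)+(1-\alpha)(Vx-p)+\alpha v$, and therefore
$$\|Ux-p\|\le\|x-p\|+\alpha\|v\|,\qquad\|Ux-p\|^2\le\|x-p\|^2+2\alpha\langle v,J(Ux-p)\rangle. \tag{2.8}$$

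**Lemma 2.10.** *Let $W_k=t_kT+(1-t_k)V_k$, where $V_k\in\mathcal V$, $t_k\in(0,1]$ and $t_k\to0$. Let $\{u_k\}\subset E$ and $\{z_k\}\subset Z$ be bounded, with*
$$\liminf_k\ t_k^{-1}\big(\|W_ku_k-z_k\|^2-\|u_k-z_k\|^2\big)\ge0.$$
*Then $\{u_k\}$ is an a.f.p. sequence, $W_ku_k-u_k\to0$, and $\limsup_k\langle u_k-Tu_k,J(u_k-z_k)\rangle\le0$.*

*Proof.* By (2.7),
$$0\le\|u_k-z_k\|^2-\|V_ku_k-z_k\|^2\le2t_k\langle Tu_k-V_ku_k,J(W_ku_k-z_k)\rangle+o(t_k).$$
The right side tends to zero. Lemma 2.6 gives $u_k-V_ku_k\to0$ and the first two assertions. For the third, divide by $t_k$ and use the uniform continuity of $J$. □

## 3. Main results

We treat both algorithms of [12] at once by considering
$$x_1\in E,\qquad x_{n+1}=\alpha_nTx_n+\lambda_nx_n+\delta_nJ_{r_n}^A(x_n-r_nBx_n),\quad n\ge1. \tag{3.1}$$
The parameters are called *admissible* if $\alpha_n,\lambda_n,\delta_n\in[0,1]$ and
$$\alpha_n+\lambda_n+\delta_n=1,\qquad \delta_n\ge\delta_*,\qquad a\le r_n\le b,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.$$
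Then $x_{n+1}=U_nx_n$, where $U_n=\alpha_nT+(1-\alpha_n)V_n$ with $V_n\in\mathcal V$. We put $U_{n,m}=U_{m-1}\cdots U_n$ for $m>n$, and $U_{n,n}=I$.

### 3.1. Weak convergence theorem

We say that $A+B$ has an *error bound of order $\eta\ge1$* at $p\in Z$ if there are $L,\varepsilon>0$ such that
$$d(x)^\eta\le L\|w\|\qquad\text{whenever }\|x-p\|\le\varepsilon\text{ and }w\in Ax+Bx.$$
For $\eta=1$ this is metric subregularity.

**Theorem 3.1.** *Assume (H), and let $\{x_n\}$ be generated by (3.1) with admissible parameters.*

(i) *If $\{x_n\}$ is bounded, then $\Omega\ne\emptyset$ and $\{x_n\}$ has a weak cluster point in $\Omega$.*

*Suppose from now on that $\Omega\ne\emptyset$.*

(ii) *There is a nondecreasing $\omega:[0,1]\to[0,\infty)$ with $\omega(0+)=0$, depending only on the data in (H), such that $\{x_n\}$ converges weakly to a point of $\Omega$ whenever*
$$\sum\alpha_n\,\omega(\alpha_n)<\infty. \tag{3.2}$$
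*If $Z\cap\mathrm{Fix}(T)\ne\emptyset$, then $\Omega=Z\cap\mathrm{Fix}(T)$ and one can take $\omega=0$.*

(iii) *If $A+B$ is metrically subregular at each point of $\Omega$, then (3.2) can be replaced by $\sum\rho_E(\alpha_n)<\infty$.*

(iv) *Suppose that $\rho_E(t)\le c_1t^q$ and $\delta_E(t)\ge c_2t^s$, where $c_1,c_2>0$ and $1<q\le2\le s$. If $A+B$ has an error bound of order $\eta$ at each point of $\Omega$, then (3.2) can be replaced by*
$$\sum\alpha_n^\sigma<\infty,\qquad\sigma=1+\frac{q-1}{1+s(\eta-1)}.$$

*Proof.* We proceed in five steps.

**Step 1.** *Selection of indices.*

Let $z\in Z$, $n\ge1$ and $\varepsilon>0$. There is $m\ge n$ with
$$\alpha_m>0\quad\text{and}\quad\|x_{m+1}-z\|^2-\|x_m-z\|^2\ge-\varepsilon\alpha_m. \tag{3.3}$$
Indeed, at each index $k$ where (3.3) fails, including those with $\alpha_k=0$, we have $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\varepsilon\alpha_k$. Since $\sum\alpha_k=\infty$, this cannot hold for all $k\ge n$. The first $m\geq n$ satisfying (3.3) also satisfies
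$$\varepsilon\sum_{k=n}^{m-1}\alpha_k\le\|x_n-z\|^2-\|x_m-z\|^2. \tag{3.4}$$

**Step 2.** *Proof of* (i).

Let $\|x_n\|\le M$ for all $n$. By Step 1 and Lemma 2.10, for each $z\in Z$ there is an a.f.p. subsequence $\{u_k\}$ of $\{x_n\}$ with
$$\limsup_k\langle u_k-Tu_k,J(u_k-z)\rangle\le0. \tag{3.5}$$
For $t\in(0,1)$, let $w=w_t\in Z$ be the fixed point of the contraction $x\mapsto Q((1-t)Tx)$, and take $z=w$. By (3.5) and the accretivity of $I-T$,
$$\limsup_k\langle w-Tw,J(u_k-w)\rangle\le0.$$
By (2.4),
$$\limsup_k\langle(1-t)Tw-w,J(u_k-w)\rangle\le0.$$
Multiplying the first inequality by $1-t$ and adding the second gives $\limsup_k\langle-w,J(u_k-w)\rangle\le0$. Since
$$\|u_k-w\|^2\le M\|u_k-w\|+\langle-w,J(u_k-w)\rangle,$$
we obtain $\|w_t\|\le2M$. Hence $\|w_t-QTw_t\|\le t\|Tw_t\|\to0$ as $t\to0$, and Lemma 2.2 shows that $\Omega\ne\emptyset$. Now take $z\in\Omega$ in (3.5) and apply Lemma 2.9.

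**Step 3.** *If $\Omega\neq\emptyset$ and*
$$\lim_{n\to\infty}\ \sup_{m\ge n}\|U_{n,m}p-p\|=0\qquad\text{for every }p\in\Omega, \tag{3.6}$$
*then $\{x_n\}$ converges weakly to a point of $\Omega$.*

For $p\in\Omega$ and $m\ge n$ we have $\|x_m-p\|\le\|x_n-p\|+\|U_{n,m}p-p\|$. So $\{x_n\}$ is bounded and $\lim_n\|x_n-p\|$ exists for every $p\in\Omega$. Since $x_{n+1}-V_nx_n\to0$, Lemma 2.6 shows that $\{x_n\}$ is an a.f.p. sequence. By Lemma 2.2, its weak cluster points lie in $Z$.

Let $x_{n_k}\rightharpoonup y$ and fix $p\in\Omega$. Choose positive numbers $\varepsilon_k\to0$ with
$$\varepsilon_k^2\ge\sup_{m\ge n_k}\big(\|x_{n_k}-p\|^2-\|x_m-p\|^2\big).$$
Let $m_k\ge n_k$ be the first index satisfying (3.3) with $z=p$ and $\varepsilon=\varepsilon_k$. By Lemmas 2.10 and 2.9, after passing to a subsequence, $x_{m_k}\rightharpoonup y'\in\Omega$.

By (3.4), $\sum_{n_k\le n<m_k}\alpha_n\le\varepsilon_k$. For $z\in Z$ we have $\|U_nz-z\|=\alpha_n\|Tz-z\|$. Hence $W_k=U_{n_k,m_k}$ satisfies
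$$\|W_kz-z\|\le\varepsilon_k\|Tz-z\|\to0\qquad(z\in Z).$$
This applies to $z=y$ and to $z=y'$. Moreover, $W_kx_{n_k}=x_{m_k}$ and $\lim_n\|x_n-y'\|$ exists. Lemma 2.5 gives $y=y'\in\Omega$.

Finally, let $y,y'$ be any two weak cluster points. Choose subsequences $x_{n_k}\rightharpoonup y$ and $x_{m_k}\rightharpoonup y'$ with $m_k\ge n_k$. Both points lie in $\Omega$, so (3.6) allows us to apply Lemma 2.5 to $U_{n_k,m_k}$. Thus $y=y'$.

**Step 4.** *Proof of* (ii).

Fix $p_0\in\Omega$, and let $v$ be the common value of $Tp-p$ on $\Omega$, given by (2.6). For $j\ge1$ and $t\in(0,1]$, define
$$\omega_j(t)=\sup\frac{\|\alpha Tx+(1-\alpha)Vx-p\|^2-\|x-p\|^2}{\alpha}.$$
The supremum is over $0<\alpha\le t$, $V\in\mathcal V$, $p\in\Omega$ with $\|p-p_0\|\le j$, and $x$ with $\|x-p\|\le1$. The function $\omega_j$ is nondecreasing and nonnegative, and (2.8) gives $\omega_j\le2\|v\|(1+\|v\|)$.

We claim that $\omega_j(0+)=0$. Otherwise there are $c>0$, $t_k\to0$ and $V_k,p_k,u_k$ as in the supremum such that $w_k=t_kTu_k+(1-t_k)V_ku_k$ satisfies
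$$\|w_k-p_k\|^2-\|u_k-p_k\|^2\ge2ct_k.$$
By Lemma 2.10, $\{w_k\}$ is an a.f.p. sequence. By (2.8), $\langle v,J(w_k-p_k)\rangle\ge c$. But $\{p_k\}$ is an a.f.p. sequence with $\langle v,J(p_k-p_0)\rangle=0$, by (2.6). This contradicts Lemma 2.8(i).

Put $\omega=\sum_j2^{-j}\omega_j$ and $\omega(0)=0$. Then $\omega(0+)=0$ by dominated convergence. Assume (3.2), let $p\in\Omega$, and take $j\ge\|p-p_0\|$. If $n$ is so large that $2^j\sum_{k\ge n}\alpha_k\omega(\alpha_k)\le1$, induction on $m$ gives
$$\|U_{n,m}p-p\|^2\le2^j\sum_{k=n}^{m-1}\alpha_k\omega(\alpha_k)\le1.$$
So (3.6) holds, and Step 3 applies.

If $Z\cap\mathrm{Fix}(T)\ne\emptyset$, then $v=0$. Hence $\omega=0$, and $\Omega=Z\cap\mathrm{Fix}(T)$ by (2.6).

**Step 5.** *Proof of* (iii) *and* (iv).

Again we verify (3.6). Fix $p\in\Omega$ and $\varepsilon\in(0,\frac14]$ for which the error bound holds, with $\eta=1$ in case (iii). Below, $c$ and $C$ denote positive constants independent of $x$, $V$, $n$, $m$ and $k$.

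Let $\|x-p\|\le\varepsilon$ and $u=S_ax$. Then $\|u-p\|\le\varepsilon$ and
$$(x-u)/a-Bx+Bu\in Au+Bu.$$
Since $B$ is $(2/\gamma)$-Lipschitz and $\|x-u\|\leq 1$, we get $d(x)\le\|x-u\|+d(u)\le C\|x-u\|^{1/\eta}$. Applying (2.5), with $z$ the point of $Z$ nearest to $x$, we obtain
$$d(Vx)\le d(x)\big(1-c_0\,\delta_E(c\,d(x)^{\eta-1})\big)\qquad(V\in\mathcal V). \tag{3.7}$$

Take $n$ so large that $\alpha_k\|v\|\le\varepsilon$ for $k\ge n$. Put $u_k=U_{n,k}p$, $d_k=d(u_k)$ and $M=1+\|v\|$, so that $d_n=0$. Suppose that $\|u_k-p\|\le\varepsilon$ for $n\le k\le m$. For these $k$,
$$d_{k+1}\le d(V_ku_k)+M\alpha_k. \tag{3.8}$$
Let $z$ be the point of $Z$ nearest to $u_{k+1}$. Both $u_{k+1}-p$ and $z-p$ lie in the unit ball, and $\langle v,J(z-p)\rangle\le0$. Lemma 2.1 therefore gives $\langle v,J(u_{k+1}-p)\rangle\le K\|v\|h(d_{k+1})$. By (2.8),
$$\|u_{m+1}-p\|^2\le2K\|v\|\sum_{k=n}^m\alpha_kh(d_{k+1}). \tag{3.9}$$
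We shall show that
$$\sum_{k=n}^m\alpha_kh(d_{k+1})\le C\sum_{k=n}^me_k, \tag{3.10}$$
where $e_k=\rho_E(\alpha_k)$ in case (iii) and $e_k=\alpha_k^\sigma$ in case (iv).

*Case* (iii). By (3.7) and (3.8), $d_{k+1}\le\kappa d_k+M\alpha_k$ for a constant $\kappa\in(0,1)$. By convexity,
$$\rho_E(d_{k+1})\le\kappa\rho_E(d_k)+(1-\kappa)\rho_E\Big(\frac{M\alpha_k}{1-\kappa}\Big).$$
Summing, and using $d_n=0$ and Lemma 2.1, we get $\sum_{k=n}^m\rho_E(d_{k+1})\le C\sum_{k=n}^m\rho_E(\alpha_k)$. Since $h$ is nondecreasing, $\alpha h(t)\le\rho_E(\alpha)+\rho_E(t)$ for all $\alpha,t\geq0$. This proves (3.10).

*Case* (iv). Put $\tau=1+s(\eta-1)$. By (3.7), $d(V_ku_k)\le d_k-cd_k^\tau$, and hence $d(V_ku_k)^q\le d_k^q-cd_k^{\tau+q-1}$. By (3.8) and the convexity of $t^q$,
$$d_{k+1}^q\le d_k^q-cd_k^{\tau+q-1}+qM\alpha_kd_{k+1}^{q-1}.$$
We also have $d_{k+1}^{q-1}\le d_k^{q-1}+(M\alpha_k)^{q-1}$ and $\sigma\le q$. Young's inequality with the conjugate exponents $\sigma$ and $(\tau+q-1)/(q-1)$ then gives, with the same $c$,
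$$(1+qM)\alpha_kd_{k+1}^{q-1}\le cd_k^{\tau+q-1}+C\alpha_k^\sigma.$$
Hence $\alpha_kd_{k+1}^{q-1}\le d_k^q-d_{k+1}^q+C\alpha_k^\sigma$. Summing and using $h(t)\le c_1t^{q-1}$ proves (3.10).

By (3.9) and (3.10), $\|u_{m+1}-p\|^2\le C\sum_{k\ge n}e_k$. For large $n$ the right side is at most $\varepsilon^2$, so by induction the estimate holds for every $m\geq n$. This gives (3.6), and Step 3 finishes the proof. □

**Remark 3.2.** Condition (3.2) is always compatible with admissibility. Choose $t_k\downarrow0$ with $t_1\le1-\delta_*$ and $\omega(t_k)\le2^{-k}$, and let $\{\alpha_n\}$ take each value $t_k$ exactly $\lceil1/t_k\rceil$ times. Consequently, (1.3) is solvable if and only if (3.1) converges weakly for some admissible parameters. In case (iv), weights of order $1/n$ work for all $q$, $s$ and $\eta$. We do not claim that $\sigma$ is optimal when $\eta>1$.

**Remark 3.3.** In [12], $B$ is $\alpha$-inverse strongly accretive, and a standing assumption gives $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+c\|y\|^2$. Thus $I-\gamma B$ is nonexpansive for $\gamma=2\alpha/c$. After finitely many iterations are discarded, [12, Theorem 3.1] is the case $\lambda_n=0$, $\omega=0$ of (ii).

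The proof in [12] passes from $\alpha_n(1-\alpha_n)\varphi(\|Tx_n-S_{r_n}x_n\|)\to0$, for a gauge $\varphi$, to $Tx_n-S_{r_n}x_n\to0$. This inference is not justified when $\alpha_n\to0$, and Step 3 does not use it.

### 3.2. Strong convergence theorem

**Theorem 3.4.** *Assume (H), and let $\Omega$ be nonempty and bounded. Assume also that*

**(C)** *every a.f.p. sequence $\{u_k\}$ for which $\{u_k-Tu_k\}$ converges strongly has a strongly convergent subsequence.*

*Then every sequence generated by (3.1) with admissible parameters satisfies $\operatorname{dist}(x_n,\Omega)\to0$. It converges strongly to a point of $\Omega$ if $\Omega$ is a singleton, or if the conditions of Theorem 3.1(ii), (iii) or (iv) hold.*

*Proof.* By (2.6) and (C), the closed set $\Omega$ is compact. Fix $\varepsilon>0$. We claim that there is $c\in(0,1)$ such that
$$\|\alpha Tx+(1-\alpha)Vx-p\|\le\varepsilon-c\alpha \tag{3.11}$$
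whenever $0\le\alpha\le c$, $V\in\mathcal V$, $p\in\Omega$ and $\|x-p\|=\operatorname{dist}(x,\Omega)=\varepsilon$.

Otherwise, for each $k\geq2$, (3.11) fails with $c=1/k$ for some $\alpha=t_k\in(0,1/k]$, $V=V_k$, $p=p_k$ and $x=u_k$. Passing to a subsequence, we may assume that $p_k\to p\in\Omega$. By Lemma 2.10 and the uniform continuity of $J$, the sequence $\{u_k\}$ satisfies the hypotheses of Lemma 2.9. That lemma and (C) give a subsequence converging strongly to a point of $\Omega$. This contradicts $\operatorname{dist}(u_k,\Omega)=\varepsilon$.

Put $D_n=\operatorname{dist}(x_n,\Omega)$, and consider $n$ so large that $\alpha_n\le c$ and $\alpha_n\|v\|\le\varepsilon$.

*Case 1: $D_n\ge\varepsilon$.* Let $p\in\Omega$ be nearest to $x_n$, and let $x$ be the point of the segment $[p,x_n]$ at distance $\varepsilon$ from $p$. Then $\operatorname{dist}(x,\Omega)=\varepsilon$, and (3.11) gives
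$$D_{n+1}\le\|x_n-x\|+\|U_nx-p\|\le D_n-c\alpha_n.$$

*Case 2: $D_n<\varepsilon$.* Then $D_{n+1}\le2\varepsilon$ by (2.8).

Since $\sum\alpha_n=\infty$, Case 2 occurs for arbitrarily large $n$. Hence $D_n\le2\varepsilon$ for all large $n$, and so $D_n\to0$. The last assertion follows from the compactness of $\Omega$ and Theorem 3.1. □

Condition (C) holds if $\dim E<\infty$, or if $T$ or $J_a^A$ maps bounded sets to relatively compact sets. It also holds if $T$ is a contraction, and then $\Omega$ is a singleton. For $T\equiv u$ we recover [12, Theorem 3.2], with limit $Qu$. Theorem 3.4 also covers the experiments with translations in [12], where $\dim E<\infty$ and $Z$ is a singleton.

## 4. Examples

In this section $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. In both examples we take $A=0$, $\gamma=1$, $r_n=\frac12$, $\lambda_n=0$ and $Tx=x+v$. The iteration becomes
$$x_{n+1}=x_n+\alpha_nv-\tfrac12(1-\alpha_n)Bx_n. \tag{4.1}$$

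**Example 4.1.** Let $E=L^p$, $1<p<\infty$, have dimension at least two, and put $q=\min\{p,2\}$. Take disjointly supported unit vectors $f_1,f_2$.

- If $p\le2$, let $e=f_1$ and $v=f_2$.
- If $p>2$, let $e=2^{-1/p}(f_1+f_2)$ and $v=2^{-1/p}(f_1-f_2)$.

The function $t\mapsto\|e+tv\|$ is even and convex, so $\langle v,Je\rangle=0$. Moreover, for some $c>0$,
$$\|e+tv\|\ge(1+t^q)^{1/q}\ge1+ct^q\qquad(0\le t\le1).$$

Define $Bx=x-\|x\|e$. Then $I-B$ is nonexpansive, $Z=\{te:t\ge0\}$ and $d(x)\le\|Bx\|$. Thus $A+B$ is metrically subregular at every zero. Also $\Omega=Z$, because $\langle v,Je\rangle=0$.

Start from $x_1=e$. By (4.1), $x_n=s_ne+t_nv$, where
$$s_{n+1}=s_n+\tfrac12(1-\alpha_n)(\|x_n\|-s_n),\qquad t_{n+1}=\tfrac12(1+\alpha_n)t_n+\alpha_n\ge\alpha_n.$$
Since $\|x_n\|\ge\langle x_n,Je\rangle=s_n$, the sequence $\{s_n\}$ is nondecreasing and $s_n\ge1$. If $s_n\le L$ for all $n$, then
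$$\|x_{n+1}\|-s_{n+1}\ge\|e+(\alpha_n/L)v\|-1\ge c(\alpha_n/L)^q,$$
and the recursion for $s_n$ forces $\sum\alpha_n^q<\infty$. Hence $\|x_n\|\to\infty$ whenever $\sum\alpha_n^q=\infty$.

Since $\rho_{L^p}(t)\le Ct^q$ (see [9]), this example and Theorem 3.1(iii) give an exact condition.

**Corollary 4.2.** *Let $E=L^p$, $1<p<\infty$, have dimension at least two, and let $\{\alpha_n\}$ be as above. The following are equivalent.*

(i) *For all data satisfying (H) such that $\Omega\ne\emptyset$ and $A+B$ is metrically subregular at each point of $\Omega$, every sequence (1.2) with $r_n\in[a,b]$ converges weakly.*

(ii) $\sum\alpha_n^{\min\{p,2\}}<\infty$.

The last example shows that, without an error bound, no single sequence of weights works for all solvable problems, even in the Euclidean plane. Thus $\omega$ in Theorem 3.1(ii) must depend on the data.

**Example 4.3.** Given $\{\alpha_n\}$, choose $N_1<N_2<\cdots$ with $\sum_{n\le N_k}\alpha_n\ge k^2$. In $\mathbb R^2$ put
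$$v=(0,1),\qquad \nu_j=(-1/j,1),\qquad\kappa_j=\frac{2^{-j-1}}{N_j},\qquad Bx=\sum_{j\ge1}\kappa_j\max\{\langle x,\nu_j\rangle,0\}\,\nu_j.$$
Since $\sum\kappa_j\|\nu_j\|^2\le1$, the mapping $I-B$ is a convex combination of the identity and projections onto half-planes. So it is nonexpansive. The set $Z=\{x:\langle x,\nu_j\rangle\le0\text{ for all }j\}$ contains $0$ and lies in the lower half-plane. Hence $0\in\Omega$.

Suppose that a sequence (4.1) satisfies $\|x_n\|\le M$ for all $n$. Put $w_k=(k,1)$. The number $\langle\nu_j,w_k\rangle=1-k/j$ is nonpositive for $j\le k$ and lies in $(0,1)$ for $j>k$. Therefore
$$\langle x_{n+1}-x_n,w_k\rangle\ge\alpha_n-M\sum_{j>k}\kappa_j\ge\alpha_n-\frac M{N_k}.$$
Summing over $n\le N_k$ gives $2M(k+1)\ge k^2-M$, which is false for large $k$. Thus every sequence (4.1) is unbounded, although $\Omega\ne\emptyset$.
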